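\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\Zp}{\boldsymbol{Z}}
\newcommand{\Sb}{\boldsymbol{S}}
\newcommand{\Wp}{\boldsymbol{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clB}{\mathcal{B}}
\newcommand{\clC}{\mathcal{C}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\clM}{\mathcal{M}}
\newcommand{\clR}{\mathcal{R}}
\newcommand{\clT}{\mathcal{T}}
\newcommand{\clX}{\mathcal{X}}
\newcommand{\clY}{\mathcal{Y}}

\title{Phases and Gaussian Mixtures\\
in Reference-Based Lossless Compression}
\author{Claude}
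\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reference-based compression, one side information string is fixed and
performance is measured conditionally on it. For conditionally memoryless
sources the optimal description length is known to be approximately normal.
It is shown that this can fail for sources with memory, even for a Markov
pair with i.i.d.\ side information, and the correct approximation is
identified. Consider any stationary, absolutely regular pair on finite
alphabets whose conditional information density satisfies the central limit
theorem. The conditional law of the normalised optimal description length is
then approximated, in probability, by an equal-weight mixture of a fixed
finite number $r$ of Gaussians with a common, non-random variance. No mixing
rate, conditional mixing or positivity is assumed. For functions of
irreducible and aperiodic finite Markov chains, the approximation holds for
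almost every reference and the variance converges. The $r$ centres are then
asymptotically the coordinates of a Gaussian vector whose covariance is
invariant under a transitive permutation group, and every such covariance
occurs with every positive variance. An idealised Lempel-Ziv scheme has the
same asymptotics under the same conditions. Absolute regularity cannot be
replaced by exponentially fast strong mixing.
\end{abstract}

\section{Introduction}

Side information is often reused. A single reference genome, for instance,
may serve for the compression of many others. The performance that matters
then is the performance given the reference at hand, and an average over
references may say little about it.

Let $(\Xp,\Yp)=\{(X_n,Y_n)\}$ be a stationary source-side information pair
on finite alphabets, with conditional entropy rate $H$. Let $\ell_n^*$ be the
optimal description length of $X_1^n$ when $Y_1^n$ is known to the encoder
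and the decoder. Extending \cite{K97,K98}, Gavalakis and Kontoyiannis
\cite{GK} proved that, under suitable mixing conditions,
\begin{equation}\label{eq:pair}
\frac{\ell_n^*-nH}{\sqrt n}\to N(0,\sigma^2),\qquad\mbox{in distribution}.
\end{equation}
They also proved a law of the iterated logarithm (LIL), and showed that an
idealised Lempel-Ziv scheme attains both limits. Related central limit
theorems (CLTs) appear in \cite{HW,Haydn}.

The fluctuations in (\ref{eq:pair}) come from both $\Xp$ and $\Yp$. Here we
ask what remains of them once $Y_1^n$ is fixed. This is the
\emph{reference-based} problem of \cite{GK0}. It was solved there for
sources that are conditionally i.i.d.\ given $\Yp$, and the answer is a normal
approximation whose mean and variance are the conditional mean and variance
of $-\log P(X_1^n|Y_1^n)$. For Markov pairs, \cite{GK0} treats only the
averaged problem.

The following example shows that the answer must change form in the presence
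of memory. Let $\{U_k\}$ and $\{B_k\}$ be independent sequences of fair
bits, and put,
\begin{equation}\label{eq:example}
Y_k=U_k\oplus U_{k-1},\qquad X_k=(U_k,U_kB_k).
\end{equation}
The pair $\{(U_k,Y_k)\}$ is a familiar counterexample in filtering
\cite{Kaijser,CvH}. Here $(\Xp,\Yp)$ is an irreducible and aperiodic Markov
chain and $\Yp$ is i.i.d., so the results of \cite{GK} apply. We have
$-\log P(X_1^n|Y_1^n)=1+\sum_{k=1}^nU_k$. Given $Y_1^n$, this takes the values
$1+n/2\pm D_n$ with equal probabilities, where $D_n=|\sum_{k=1}^nU_k-n/2|$ is
a function of $Y_1^n$ of order $\sqrt n$. By counting strings, the number of
bits needed at excess-rate probability $\epsilon$ is $n/2+D_n+O(1)$ for all
$\epsilon<1/2$, and $n/2-D_n+O(1)$ for all $\epsilon>1/2$. No normal
approximation has this form.

Our main result is that, for absolutely regular pairs satisfying
(\ref{eq:pair}), a splitting into finitely many equally likely components is
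the only way in which conditional normality can fail.

In Section~\ref{s:phases} we show that, given $\Yp$, an absolutely regular
pair decomposes into a finite number $r$ of equally likely \emph{phases},
each of which is mixing. Theorem~\ref{t:main} states that, if
(\ref{eq:pair}) also holds, then, in probability and on the scale $\sqrt n$,
\begin{equation}\label{eq:intro}
\mbox{law of $\ell_n^*$ given $Y_1^n$}\;\approx\;
\frac1r\sum_{j=1}^rN\big(m_{n,j}(\Yp),\,nV_n\big),
\end{equation}
for some constants $V_n\in[0,\sigma^2]$. This determines the optimal
reference-based rate to second order whenever $r\epsilon$ is not an integer.
It applies to every pair covered by the CLT of \cite{GK}.

Theorem~\ref{t:fs} treats all functions of irreducible and aperiodic finite
Markov chains, with any pattern of zero transitions. For these,
(\ref{eq:intro}) holds almost surely with a constant $V$ in place of $V_n$.
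The normalised centres converge, up to their order, to a Gaussian vector with
a transitive symmetry group, and for $r\epsilon\notin\mathbb Z$ the optimal
rate obeys an LIL whose constant is a step function of $\epsilon$.
In Section~\ref{s:sharp} we show that all such limits with $V>0$ occur, and
that (\ref{eq:intro}) can fail under exponentially fast strong mixing.
Section~\ref{s:lz} concerns universal compression. The two longer proofs are
in the appendices.

Conditional, or quenched, CLTs are usually derived from mixing properties of
the conditioned process; see, e.g., \cite{Kifer,HS,HP}. Such properties are
inherited from the joint process under nondegeneracy assumptions on the
observations \cite{TvH}, but not in general, as (\ref{eq:example}) shows.
We assume nothing about the conditioned process. We draw several copies of the
source from each phase, and show that they jointly form an absolutely regular
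process after conditioning on a suitable event. Their joint limit is
therefore infinitely divisible with Gaussian marginals, and hence Gaussian.
The use of independent copies in a common environment is borrowed from the
theory of random walks in random environment \cite{BS}. For finite-state
models, finite decompositions related to our phases appear in the theory of
Markov chains in random environments \cite{Cogburn} and in symbolic dynamics
\cite{AQ}.

\section{Reference-Based Asymptotics}

\subsection{Preliminaries}

Throughout, $\Zp=(\Xp,\Yp)=\{Z_k\;;\;k\in\mathbb Z\}$ is stationary with
values in a finite set $\clX\times\clY$, and $T$ is the shift. We write
$Z_a^b=(Z_a,\ldots,Z_b)$, and $Z_{\le a}$, $Z_{\ge a}$ for the half-infinite
strings. Logarithms $\log$ are to base 2, and $\sigma$-algebras are compared
up to null sets. For a sequence of random variables $\{U_n\}$ we put,
$$\bar U_n=(U_n-nH)/\sqrt n,\qquad H=\lim_{n\to\infty}\tfrac1nH(X_1^n|Y_1^n).$$

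Conditional laws are denoted by $\clL(\cdot|\cdot)$, the total variation
distance by $\|\cdot\|$, and the L\'evy distance by $d$. The law $N(m,0)$ is
the point mass at $m$. If $\PP(|U-U'|>\delta\,|\,\clA)\le\delta$, then
$d(\clL(U|\clA),\clL(U'|\clA))\le\delta$. Hence, for any $\sigma$-algebras
$\clA_n$,
\begin{equation}\label{eq:merge}
d\big(\clL(U_n|\clA_n),\clL(U_n'|\clA_n)\big)\to0
\end{equation}
holds in probability if $U_n-U_n'\to0$ in probability, and almost surely
(a.s.) if $\sum_n\PP(|U_n-U_n'|>\delta)<\infty$ for every $\delta>0$.

A \emph{compressor with side information} is a family of one-to-one maps
$f_n(\cdot|y_1^n):\clX^n\to\{0,1\}^*$. The optimal one gives the $i$th most
likely string under $P(\cdot|y_1^n)$ the $i$th word of the list
$\emptyset,0,1,00,\ldots$, which has length $\lfloor\log i\rfloor$. Its
description length is $\ell_n^*$.

\begin{definition}[Reference-based rate \cite{GK0}]
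For $0<\epsilon<1$,
$$R^*(n,\epsilon|y_1^n)=\tfrac1n\min\big\{k\ge0:\;
\PP(\ell_n^*>k\,|\,Y_1^n=y_1^n)\le\epsilon\big\}.$$
\end{definition}

\subsection{The conditional information density}

Write $\imath_a^b=-\log P(X_a^b|Y_a^b)$ and $\imath_n=\imath_1^n$. As in
\cite{GK}, description lengths are compared with $\imath_n$ by counting. Let
$q$ be a distribution on $\clX^n$, and let
$\lambda:\clX^n\to\{1,2,\ldots,\infty\}$ take each finite value at most once.
Then,
\begin{equation}\label{eq:count}
q\big\{x:\log\lambda(x)<-\log q(x)-t\big\}
\le\sum_x\frac{2^{-t}}{\lambda(x)}\le(1+n\ln|\clX|)\,2^{-t}.
\end{equation}
Also, the $i$th most likely string has probability at most $1/i$. Therefore,
for any compressor $f_n$, with description length $\ell_n$,
\begin{equation}\label{eq:approx}
\ell_n^*\le\imath_n,\qquad
\PP(\ell_n<\imath_n-3\log n-1)=O(n^{-2}).
\end{equation}

\subsection{Phases}\label{s:phases}

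For a law $\mu$ on two-sided sequences, let $\mu^-$ and $\mu^+$ be the laws
of the \emph{past} (coordinates $\le0$) and the \emph{future} (coordinates
$\ge1$). Let $\beta_\mu(g)$ be the total variation distance between $\mu$ and
$\mu^-\otimes\mu^+$ on the coordinates outside $(-g,0]$. A stationary process
is \emph{absolutely regular} if $\beta_\mu(g)\to0$. It is \emph{totally
ergodic} if $T^p$ is ergodic for all $p\ge1$.

We say that $\mu$ \emph{splits} if it is absolutely continuous with respect
to some product of finite measures on the past and the future. The density
vanishes almost everywhere that one of its marginals does, so in that case
$\mu\ll\mu^-\otimes\mu^+$. Unlike mixing, this property survives
conditioning on $\Yp$.

\begin{lemma}\label{l:split}
$(a)$ The law of an absolutely regular process on a finite alphabet splits.

$(b)$ If $\mu$ splits, then a real random variable which is a.s.\ a function
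of the past, and also a.s.\ a function of the future, is discrete.

$(c)$ If $\mu$ splits and its past tail $\sigma$-algebra is trivial, then
$\beta_\mu(g)\to0$.
\end{lemma}

\begin{proof}
$(a)$ Outside an event of probability at most $\beta_\mu(g)$, the law of
$(Z_{\le-g},Z_{\ge1})$ is absolutely continuous with respect to a product.
Using counting measure for $Z_{-g+1}^0$, we see that the restriction of $\mu$
to the complement of this event splits. So every $\mu^-\otimes\mu^+$-null set
has $\mu$-measure at most $\beta_\mu(g)$, for all $g$.

$(b)$ The event that the two functions agree, at a value which is not an atom
of their common law, is null for $\mu^-\otimes\mu^+$, and hence for $\mu$.

$(c)$ Let $L$ be the density of $\mu$ with respect to
$Q=\mu^-\otimes\mu^+$. For bounded functions $u$ of the past and $v$ of the
future, $\E_Q[uv|Z_{\le-g},Z_{\ge1}]\to v\int u\,d\mu^-$ in $L^1(Q)$.
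Approximating $L$ by sums of such products gives
$\E_Q[L|Z_{\le-g},Z_{\ge1}]\to\int L\,d\mu^-=1$ in $L^1(Q)$.
\end{proof}

Let $P_y$ be the law of $\Xp$ given the entire realisation $\Yp=y$, and let,
$$\clT=\bigcap_{g\ge0}\sigma(\Yp,X_{\le-g}).$$

\begin{theorem}[Phase decomposition]\label{t:phases}
Suppose $(\Xp,\Yp)$ is ergodic and its law splits. Then
$\clT=\sigma(\Yp,J)$, where $J$ is independent of $\Yp$ and uniform on a
finite set $\{1,\ldots,r\}$. Writing $P_{y,j}$ for the law of $\Xp$ given
$\Yp=y$ and $J=j$, we have, for almost every $y$ and each $j$,
$$P_y=\frac1r\sum_{i=1}^rP_{y,i},\qquad
\lim_{g\to\infty}\beta_{P_{y,j}}(g)=0.$$
Moreover, there are permutations $c_y$ such that $J\circ T=c_{\Yp}(J)$ a.s.
\end{theorem}

We call the $P_{y,j}$ the \emph{phases} of the pair. In
(\ref{eq:example}) there are two, with $J=1+U_0$.

\begin{proof}
We first show that $\clT\subset\sigma(\Yp,X_{\ge1})$, by the entropy argument
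of Pinsker, Rokhlin and Sinai \cite{RS}. For a shift-invariant
$\sigma$-algebra $\clG$, expanding $H(X_1^n|\clG)$ by the chain rule in both
directions gives $H(X_0|X_{\le-1},\clG)=H(X_0|X_{\ge1},\clG)$. The left-hand
side is the same for $\clG=\clT$ as for $\clG=\sigma(\Yp)$. Therefore,
$$H(X_{-m}^0|X_{\ge1},\clT)=H(X_{-m}^0|X_{\ge1},\Yp),\qquad m\ge0.$$
So $\clT$ and $X_{\le0}$ are conditionally independent given
$(\Yp,X_{\ge1})$. Since $\clT\subset\sigma(\Yp,X_{\le0})$, the claim follows.

Let $Q=\PP^-\otimes\PP^+$. Its conditional laws $Q_y$ are product measures,
and $\PP\ll Q$ implies $P_y\ll Q_y$ for almost every $y$. So $P_y$ splits.
Let $\Theta$ be a real random variable generating $\clT$. By
Lemma~\ref{l:split}$(b)$ it is discrete under $P_y$. Let $w>0$ be the
$P_{\Yp}$-probability of the value that it takes. As $\Theta\circ T$ also
generates $\clT$, and $T$ maps $P_y$ to $P_{Ty}$, we have $w\circ T=w$ a.s.
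By ergodicity $w$ is constant, so $\Theta$ has $r=1/w$ equally likely values
under $P_y$. Let $J$ be its rank among them.

Given $\Yp$, the variable $J\circ T$ is uniform and is a function of $J$,
which gives $c_y$. For each cylinder set $A$,
$$\PP(A|\Yp,J,X_{\le-g})=\PP(A|\Yp,X_{\le-g})\to\PP(A|\Yp,J),
\qquad\mbox{a.s.}$$
There are countably many cylinders, so almost every $P_{y,j}$ has a trivial
past tail. It splits because $P_{y,j}\le rP_y$, and
Lemma~\ref{l:split}$(c)$ applies.
\end{proof}

If $\Yp$ is constant, then $J$ is $T^{r!}$-invariant. This recovers the
following fact, which is essentially due to Berbee \cite{Berbee}.

\begin{corollary}\label{c:berbee}
A stationary process on a finite alphabet is absolutely regular if and only
if it is totally ergodic and its law splits.
\end{corollary}

\subsection{Second-order asymptotics}

\noindent\textbf{Assumption (A).} The pair $(\Xp,\Yp)$ is absolutely regular,
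and $\bar\imath_n\to N(0,\sigma^2)$ in distribution, for some $\sigma^2\ge0$.

\medskip

By (\ref{eq:approx}), the second condition is equivalent to (\ref{eq:pair}).
Every pair with positive conditional varentropy rate that satisfies
assumption~(M) of \cite{GK} satisfies~(A). The CLT is
\cite[Theorem~2.10]{GK}, and absolute regularity is clear in the two Markov
cases of~(M). In the third case $\Zp$ is strongly mixing, and the condition
on the coefficients $\gamma(k)$ gives,
$$I(Z_{\le0};Z_{\ge1})
=\sum_{k\ge0}\big[H(Z_0|Z_{-k}^{-1})-H(Z_0|Z_{\le-1})\big]<\infty.$$
So the law of $\Zp$ splits, and Corollary~\ref{c:berbee} applies.

Call an $r\times r$ covariance matrix $\Sigma$ \emph{transitive} if
$\Sigma_{s(i)s(j)}=\Sigma_{ij}$ for all $s$ in some transitive group of
permutations of $\{1,\ldots,r\}$. Convergence of random vectors \emph{up to
order} means convergence in distribution of their order statistics.

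\begin{theorem}[Conditional CLT for codelengths]\label{t:main}
Suppose $(\Xp,\Yp)$ satisfies {\rm (A)} and has $r$ phases. Let $m_{n,j}$ be
the smallest median of $\imath_n$ under $P_{\Yp,j}$. There are constants
$V_n\in[0,\sigma^2]$ such that:
\begin{enumerate}
\item[$(a)$] As $n\to\infty$, in probability,
\begin{equation}\label{eq:mix}
d\Big(\clL(\bar\ell_n^*\,|\,Y_1^n),\;
\frac1r\sum_{j=1}^rN(\bar m_{n,j},V_n)\Big)\to0.
\end{equation}
\item[$(b)$] Every subsequence has a further subsequence along which
$V_n\to V$ and $(\bar m_{n,j})_{j\le r}\to N(0,\Sigma)$ up to order, for some
$V$ and some transitive $\Sigma$ with $V+\Sigma_{11}=\sigma^2$.
\item[$(c)$] If $r\epsilon\notin\mathbb Z$ and $q_n(\epsilon)$ is the
$(1-\epsilon)$-quantile of $\frac1r\sum_jN(m_{n,j},nV_n)$, then, in
probability,
\begin{equation}\label{eq:rate}
nR^*(n,\epsilon|Y_1^n)=q_n(\epsilon)+o(\sqrt n).
\end{equation}
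\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{a:main} proves $(b)$, and $(a)$ with $\imath_n$ in place of
$\ell_n^*$. Then $(a)$ follows from (\ref{eq:merge}) and (\ref{eq:approx}).

For $(c)$, choose $\eta>0$ so that no multiple of $1/r$ is within $2\eta$ of
$1-\epsilon$. Let $G$ be the distribution function of the mixture in
(\ref{eq:mix}), and let $I=[1-\epsilon-\eta,1-\epsilon+\eta]$. If $V_n=0$,
then $G^{-1}$ is constant on $I$. If $V_n>0$ and $G(t)\in I$, then one of the
$r$ normal distribution functions takes a value in $[\eta,1-\eta]$ at $t$,
so $G'(t)\ge c(\eta)/(r\sigma)$ with $c(\eta)>0$. In both cases $G^{-1}$ is
Lipschitz on $I$, uniformly in $n$ and in the centres. A small L\'evy
distance $\delta$ in (\ref{eq:mix}) therefore changes the
$(1-\epsilon)$-quantile by $O(\delta)$.
\end{proof}

A \emph{finite-state pair} is one of the form $Z_k=\varphi(S_k)$, where
$\Sb=\{S_k\}$ is a stationary, irreducible and aperiodic Markov chain on a
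finite set. For these we use the phases of the pair $(\Sb,\Yp)$. If $\Zp$ is
itself Markov of order $m$ and $S_k=Z_{k-m+1}^k$, they are just the phases of
$(\Xp,\Yp)$.

\begin{theorem}[Pointwise asymptotics]\label{t:fs}
Let $(\Xp,\Yp)$ be a finite-state pair. Let $r$, $J$ and $P_{y,j}$ be those of
$(\Sb,\Yp)$, and let $m_{n,j}$ be the mean of $\imath_n$ under $P_{\Yp,j}$.
There are $V\ge0$ and a transitive $\Sigma$ such that {\rm (A)} holds with
$\sigma^2=V+\Sigma_{11}$, and:
\begin{enumerate}
\item[$(a)$] With $V_n=V$, {\rm (\ref{eq:mix})} holds a.s., and so does
{\rm (\ref{eq:rate})} when $r\epsilon\notin\mathbb Z$.
\item[$(b)$] As $n\to\infty$, $(\bar m_{n,j})_{j\le r}\to N(0,\Sigma)$ up to
order.
\item[$(c)$] Let $x_{[k]}$ be the $k$th largest coordinate of
$x\in\mathbb R^r$. If $r\epsilon\notin\mathbb Z$, then,
$$\limsup_{n\to\infty}\frac{nR^*(n,\epsilon|Y_1^n)-nH}{\sqrt{2n\ln\ln n}}
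=\max_{\|v\|_2\le1}\big(\Sigma^{1/2}v\big)_{[\lceil r\epsilon\rceil]},
\qquad\mbox{a.s.}$$
\item[$(d)$] The description lengths $\ell_n$ of any sequence of compressors
satisfy,
$$\limsup_{n\to\infty}\frac{\ell_n-m_{n,J}}{\sqrt{2n\ln\ln n}}\ge\sqrt V,
\qquad\mbox{a.s.},$$
with equality for $\ell_n^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:fs}.

\medskip
\noindent\textbf{Remarks.}
\begin{enumerate}
\item A finite mixture of normal laws with equal variances is normal only if
the centres coincide. So for a finite-state pair, the conditional laws are
asymptotically normal if and only if all entries of $\Sigma$ are equal. In
(\ref{eq:example}), $V=0$ and $\Sigma_{11}=-\Sigma_{12}=1/4$.
\item For a finite-state pair with $r=1$ we obtain, for every $\epsilon$,
$$nR^*(n,\epsilon|Y_1^n)=\E[\imath_n|\Yp]+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)
+o(\sqrt n),\qquad\mbox{a.s.},$$
where $\Phi$ is the standard normal distribution function. This covers Markov
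pairs with all positive transition probabilities, for which $\rho=1$ in
Lemma~\ref{l:word}. In general $r$ is not determined by the zero transitions:
if the bits $U_k$ in (\ref{eq:example}) are biased, then $\Yp$ determines
them and $r=1$.
\item Appendix~\ref{a:main} uses only that $\imath_a^b$ is a function of
$Z_a^b$ with $\E|\imath_n|=O(n)$, that it is additive up to tight errors, and
that it satisfies the CLT. So Theorem~\ref{t:main}$(a)$,$(b)$ also describes
the conditional law, given $Y_1^n$, of any sum $\sum_{k=1}^n\psi(Z_k)$ that
satisfies the CLT, when $\Zp$ is absolutely regular.
\item Under (A) alone, we do not prove that $V_n$ converges, or that
(\ref{eq:mix}) holds a.s.
\end{enumerate}

\subsection{Sharpness}\label{s:sharp}

When $V>0$, transitivity is the only restriction on the limits in
Theorem~\ref{t:fs}.

\begin{theorem}
For every $r\ge1$, every transitive $r\times r$ covariance matrix $\Sigma$
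and every $V>0$, there is an irreducible and aperiodic Markov pair, with
i.i.d.\ side information, for which Theorem~\ref{t:fs} holds with the
parameters $(r,\Sigma,V)$.
\end{theorem}

\begin{proof}
For each $h\ge1$ there is a finite distribution $p_h$ with entropy $h$ and
varentropy (the variance of $-\log p_h$) of order $O(2^{-h})$. Indeed, with
$M=\lfloor2^h\rfloor$, give mass $t\in[0,1/(M+1)]$ to one point and
$(1-t)/M$ to each of $M$ others. The entropy runs from $\log M$ to
$\log(M+1)$, and the varentropy is $t(1-t)\log^2\frac{Mt}{1-t}=O(1/M)$.

Let $\Gamma$ be a transitive group preserving $\Sigma$. Let $Y_k=(g_k,a_k)$
be i.i.d., where $g_k$ is uniform on $\Gamma$, and $a_k\in\mathbb R^r$ is
independent of $g_k$, finitely supported and centred, with covariance
$\Sigma$. Let $U_0$ be uniform on $\{1,\ldots,r\}$ and independent of $\Yp$,
and let $U_k=g_k(U_{k-1})$ for $k\in\mathbb Z$. Given $(\Yp,U_0)$, draw the
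$B_k$ independently from $p_{h+a_k(U_k)}$. For large $h$, the mean varentropy
$v$ of these distributions is less than $V$. Let $\{B_k'\}$ be an independent
i.i.d.\ sequence with varentropy $V-v$, for example of vectors of biased
bits. Put $X_k=(U_k,B_k,B_k')$.

Then $\Zp$ is a stationary Markov chain and $Z_{k+2}$ is independent of
$Z_k$, so it is irreducible and aperiodic on its support. By the zero-one
law, $\clT=\sigma(\Yp,U_0)$. Given $\clT$, $\imath_n-\log r$ is a sum of
bounded independent variables with total variance $nV+o(n)$. Finally,
$$m_{n,j}=nH+\log r+\sum_{k=1}^na_k(g_k\cdots g_1(j)).$$
Given the $g_k$, the summands are bounded, independent, centred vectors with
covariance $\Sigma$, and the classical CLT completes the proof.
\end{proof}

The mixing condition in (A) cannot be weakened to strong mixing.

\begin{theorem}
There is a stationary pair on finite alphabets, with exponentially decaying
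strong mixing coefficients and with $\bar\imath_n\to N(0,\sigma^2)$, for which
$\clL(\bar\ell_n^*|Y_1^n)$ converges in distribution to a random law that is
a.s.\ not a finite mixture of normal laws with a common variance.
\end{theorem}

\begin{proof}
By \cite{LPS}, there are six rotations whose averaging operator has norm
$\sqrt5/3$ on the mean-zero functions in $L^2$ of the unit sphere of
$\mathbb R^3$. Let $Y_k=Y_k'Y_k''$ be i.i.d., where $Y_k''$ is uniform on
these, and $Y_k'$ is independent and uniform on the rotation group of the
cube. Let $U_0$ be uniform on the sphere and independent of $\Yp$, and let
$U_k=Y_kU_{k-1}$. Fix a unit vector $e$. Given $(\Yp,U_0)$, let the $X_k$ be
independent bits, where $X_k$ has mean less than $1/2$ and entropy
$\frac12+\frac14\langle U_k,e\rangle$. The future depends on the past only
through the chain $\{U_k\}$, so correlations between functions of $Z_{\le0}$
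and of $Z_{\ge g+1}$ are at most $(\sqrt5/3)^g$.

Let $\imath_n'=-\log P(X_1^n|Y_1^n,U_0)$. It is $O(n)$-Lipschitz in $U_0$, so
integration over a cap of radius $1/n$ gives
$\imath_n\le\imath_n'+O(\log n)$. Also $\E\,2^{\imath_n'-\imath_n}\le1$.
Hence $H=1/2$, and we may replace $\ell_n^*$ and $\imath_n$ by $\imath_n'$.

Given $(Y_1^n,U_0)$, $\imath_n'$ is a sum of bounded independent variables.
By the ergodic theorem its variance is $nV+o(n)$, for a constant $V>0$. Its
mean is,
$$\tfrac n2+\tfrac14\langle U_0,M_n\rangle,\qquad
M_n=\sum_{k=1}^n(Y_k\cdots Y_1)^{\top}e.$$
The increments of $M_n$ have conditional mean zero and conditional covariance
$I_3/3$, so $M_n/(4\sqrt n)\to M\sim N(0,I_3/48)$. Thus the CLT holds with
$\sigma^2=V+1/48$. Each coordinate of $U_0$ is uniform on $[-1,1]$, so the
conditional law converges to the one with characteristic function,
$$e^{-Vt^2/2}\,\frac{\sin(t\|M\|_2)}{t\|M\|_2}.$$
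On multiplication by any $e^{V't^2/2}$, this either tends to zero or is
unbounded. A nonzero trigonometric sum does neither.
\end{proof}

\section{Idealised LZ Compression with a Fixed Reference}\label{s:lz}

In the scheme of \cite[Section~3]{GK}, both parties know $Z_{\le0}$ and
$Y_1^n$. They list the shifts $i\ge1$ with $Y_{1-i}^{n-i}=Y_1^n$ in
increasing order. The encoder sends the position $\clR_n$, in this list, of
the first shift for which also $X_{1-i}^{n-i}=X_1^n$. The idealised
description length is $\log\clR_n$. The scheme uses no knowledge of the
distribution or of its phases, and yet it reproduces the optimal mixture.

\begin{theorem}
Under {\rm (A)}, {\rm (\ref{eq:mix})} holds in probability with $\log\clR_n$
in place of $\ell_n^*$. For finite-state pairs it holds a.s., with the centres
and variance of Theorem~\ref{t:fs}, and $\log\clR_n$ attains equality in
Theorem~\ref{t:fs}$(d)$.
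\end{theorem}

\begin{proof}
We adapt the proof of \cite[Theorem~3.3]{GK}. The conditional Kac theorem
\cite{JB}, \cite[Theorem~3.2]{GK} states that
$\E[\clR_n|Z_1^n]=2^{\imath_n}$ for stationary ergodic pairs. Hence
$\PP(\log\clR_n>\imath_n+t)\le2^{-t}$.

Given $(Z_{\le0},Y_1^n)$, a finite value of $\clR_n$ determines $X_1^n$. So
(\ref{eq:count}) applies with $\lambda=\clR_n$ and
$q=P(\cdot|Y_1^n,Z_{\le0})$. Moreover,
$$q(X_1^n)=2^{-\imath_n}\,L_{\infty,n}\,\frac{P(Y_1^n)}{P(Y_1^n|Z_{\le0})},
\qquad L_{\infty,n}=\frac{P(Z_1^n|Z_{\le0})}{P(Z_1^n)},$$
and the ratio $P(Y_1^n)/P(Y_1^n|Z_{\le0})$ has mean at most 1. Taking
$t=3\log n$,
$$\PP\big(|\log\clR_n-\imath_n|>9\log n\big)
\le O(n^{-2})+\PP(L_{\infty,n}>n^3).$$
By Lemma~\ref{l:add}, this tends to zero under (A), and is summable for
finite-state pairs. The claims follow from (\ref{eq:merge}),
(\ref{eq:approx}) and the Borel-Cantelli lemma.
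\end{proof}

\appendix

\section{Conditional CLT for the Information Density}\label{a:main}

In this appendix $(\Xp,\Yp)$ is absolutely regular. The CLT in (A) is not
used in the three lemmas.

\begin{lemma}\label{l:add}
Let $L_{m,n}=P(Z_1^n|Z_{-m+1}^0)/P(Z_1^n)$, for $1\le m\le\infty$ and
$n\ge1$. The variables $\log L_{m,n}$ form a tight family, and so do
$\imath_{-m+1}^n-\imath_{-m+1}^0-\imath_1^n$, for finite $m$. For finite-state
pairs, both families have uniformly exponential tails.
\end{lemma}

\begin{proof}
We have $\PP(L_{m,n}<1/K)\le1/K$. Under $Q=\PP^-\otimes\PP^+$, the $L_{m,n}$
are conditional expectations of $d\PP/dQ$, so they are uniformly integrable.
Thus $\PP(L_{m,n}>K)=\E_Q[L_{m,n};L_{m,n}>K]\to0$ uniformly as $K\to\infty$.
For finite-state pairs, conditioning on $S_0$ gives
$L_{m,n}\le1/\min_s\PP(S_0=s)$. The same holds for the corresponding ratios
$L^Y_{m,n}$ of $\Yp$, and the second family is
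$\log L^Y_{m,n}-\log L_{m,n}$.
\end{proof}

The next lemma allows us to condition on $\Yp$ instead of $Y_1^n$. Its first
part goes back to \cite{RS}.

\begin{lemma}\label{l:window}
$(a)$ Let $\clB_g=\sigma(Y_{\le0},X_{\le-g})$. Then $\bigcap_g\clB_g$ and
$Y_{\ge1}$ are conditionally independent given $Y_{\le0}$.

$(b)$ As $g\to\infty$, uniformly in $n>2g$,
$\;\E\big\|\clL(Z_{g+1}^{n-g}|\Yp)-\clL(Z_{g+1}^{n-g}|Y_1^n)\big\|\to0.$
\end{lemma}

\begin{proof}
$(a)$ Let $h$ be the entropy rate of $\Yp$. The numbers $e_g=H(Y_1|\clB_g)$
are nondecreasing and at most $h$. Also,
$$\sum_{g=0}^{n-1}e_g=H(Y_1^n|Z_{\le0})
\ge H(Y_1^n)-I(Z_1^n;Z_{\le0})=nh+o(n).$$
So $e_g\to h$, and
$I(Y_1^m;\clB_g|Y_{\le0})=mh-(e_g+\cdots+e_{g+m-1})\to0$ for every $m$.

$(b)$ Let $\clA_g=\sigma(Y_{-g}^0)$. Since $\PP$ splits,
$\clL(Y_{\ge1}|Z_{\le0})$ has a density with respect to $\clL(Y_{\ge1})$.
Forward and backward martingale convergence for this density, together with
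$(a)$, give,
$$\delta(g):=\E\|\clL(Y_{\ge1}|\clB_g)-\clL(Y_{\ge1}|\clA_g)\|\to0.$$
Let $\clA_g\subset\clC\subset\clB_g$, and let $U$ be finite-valued and
$\clB_g$-measurable. Then,
$$\E\|\clL(U|\clC,Y_{\ge1})-\clL(U|\clC)\|
=\E\|\clL(Y_{\ge1}|\clC,U)-\clL(Y_{\ge1}|\clC)\|\le2\delta(g).$$
Here both expectations equal the mean distance between
$\clL(U,Y_{\ge1}|\clC)$ and the product of its marginals, and the inequality
follows by convexity. Take $U=Z_{g+1}^{n-g}$. Applied at time $n$, this bound
replaces $\Yp$ by $Y_{\le n}$. Applied to the time-reversed process with
$\clC=\sigma(Y_1^n)$, it replaces $Y_{\le n}$ by $Y_1^n$.
\end{proof}

To follow all the phases at once, let $\Pi$ be a uniform random permutation
of $\{1,\ldots,r\}$, independent of $\Yp$. The law of $(\Yp,\Pi)$ is preserved
by $\hat T(y,\pi)=(Ty,c_y\circ\pi)$. It is also preserved by the relabellings
$(y,\pi)\mapsto(y,\pi\circ s)$, which commute with $\hat T$.

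\begin{lemma}\label{l:atom}
There are $p\ge1$ and a $\hat T^p$-invariant event $D$ of positive
probability on which $\hat T^p$ is totally ergodic. The distinct relabellings
of $D$ partition the space, and the group $\Gamma$ of relabellings that fix
$D$ is transitive on $\{1,\ldots,r\}$.
\end{lemma}

\begin{proof}
As $\Yp$ is totally ergodic, the conditional probability given $\Yp$ of a
$\hat T^p$-invariant event is a constant multiple of $1/r!$. So the
$\hat T^p$-invariant $\sigma$-algebra consists of at most $r!$ atoms. Choose
$p$ to maximise their number, and let $D$ be one of them. It remains an atom
for every multiple of $p$, which is total ergodicity.

Relabellings permute the atoms. The union of the relabellings of $D$ is a
$T^p$-invariant event depending only on $\Yp$, so it has probability one.
Relabellings outside $\Gamma$ move $D$ off itself, so for almost every $y$
the section $D_y=\{\pi:(y,\pi)\in D\}$ is a single coset $\pi_y\Gamma$. The
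event $\{J=\pi(1)\mbox{ for some }\pi\in D_{\Yp}\}$ is $T^p$-invariant, and
its probability is the size of the $\Gamma$-orbit of 1 divided by $r$. By
total ergodicity of $\Zp$, this probability is one.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:main}$(a)$,$(b)$ for $\imath_n$.}

\smallskip
\emph{Step 1: Copies of the source.}
Given $(\Yp,\Pi)$, let $\Xp^{a,b}$, for $1\le a\le r$ and $b\ge1$, be
independent, with $\Xp^{a,b}\sim P_{\Yp,\Pi(a)}$. Fix $k$, and let
$\Wp=(\Yp,(\Xp^{a,b})_{a\le r,b\le k})$. This is a stationary process on a
finite alphabet. Under $\PP_D=\PP(\cdot|D)$ it is $T^p$-stationary. The law of
each $(\Xp^{a,b},\Yp)$ under $\PP_D$ is $T^p$-invariant and absolutely
continuous with respect to that of $(\Xp,\Yp)$, so the two are equal.

We claim that, under $\PP_D$, the process of $p$-blocks of $\Wp$ is
absolutely regular. We verify the two conditions of
Corollary~\ref{c:berbee}.

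Since $P_{y,j}\le rP_y\ll Q_y$, the law of $\Wp$ is absolutely continuous
with respect to the law obtained by drawing $\Yp$ from its marginal under
$Q=\PP^-\otimes\PP^+$, and then $rk$ independent samples from $Q_{\Yp}$. Under
that law the past and future are independent. So the law of $\Wp$ splits,
under $\PP$ and hence under $\PP_D$.

Next, let $u,v$ be functions of finitely many coordinates of $\Wp$. After a
shift by a multiple of $p$, assume that $v$ depends only on the future. Let
$\hat u,\hat v$ be their conditional means given $(\Yp,\Pi)$. The coefficient
$\beta$ of a product of independent processes is at most the sum of their
coefficients. So Theorem~\ref{t:phases} and bounded convergence give,
$$\E_D[(u\circ T^{-n})v]-\E_D[(\hat u\circ\hat T^{-n})\hat v]\to0.$$
For each $l\ge1$, the Ces\`aro means of the second term along multiples of
$lp$ converge to $\E_Du\,\E_Dv$, by Lemma~\ref{l:atom}. This proves total
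ergodicity, and the claim.

\smallskip
\emph{Step 2: Joint limits are Gaussian.}
Let $\xi_n^{a,b}$ be $\bar\imath_n$ evaluated on $(\Xp^{a,b},\Yp)$. Under
$\PP_D$ each of these converges to $N(0,\sigma^2)$. So any subsequence has a
further subsequence along which the whole array converges in distribution, to
$(\xi^{a,b})$ say.

Fix $k$ and $q\ge2$. In $[1,n]$, choose $q$ intervals of equal length $m$,
starting at positions congruent to 1 modulo $p$ and separated by gaps of
order $n^{1/4}$, with $n-qm=O(n^{1/4})$. The information densities of the
leftover intervals are nonnegative with mean $O(n^{1/4})$. Hence, by
Lemma~\ref{l:add}, $(\xi_n^{a,b})_{a\le r,b\le k}$ is a sum of $q$ vectors, one
for each interval, plus an error that vanishes in probability. Each of these
vectors is distributed as $\sqrt{m/n}\,(\xi_m^{a,b})$, so they are tight. By
Step~1 they are asymptotically independent. The law of
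$(\xi^{a,b})_{a\le r,b\le k}$ is therefore a $q$-fold convolution power.

As $q$ is arbitrary, this law is infinitely divisible. Each coordinate is
Gaussian, so the L\'evy measure gives no mass to the set where that
coordinate is nonzero. The L\'evy measure thus vanishes, and $(\xi^{a,b})$ is a
centred Gaussian array.

Its law is invariant under permutations of $b$ for each fixed $a$, and under
the action of $\Gamma$ on $a$. Put
$\Sigma_{aa'}=\mathrm{Cov}(\xi^{a,1},\xi^{a',2})$. This is the limiting
covariance of the averages over $b$, so it is a transitive covariance matrix.
The number
$V=\sigma^2-\Sigma_{aa}=\frac12\mathrm{Var}(\xi^{a,1}-\xi^{a,2})$ is
nonnegative and does not depend on $a$. Comparing covariances,
\begin{equation}\label{eq:array}
(\xi^{a,b})\overset{d}{=}(M_a+\sqrt V\,N_{a,b}),
\end{equation}
where $M\sim N(0,\Sigma)$ and the $N_{a,b}\sim N(0,1)$ are all independent.

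\smallskip
\emph{Step 3: Conditional laws.}
Let $\nu_{n,j}$ be the law of $\bar\imath_n$ under $P_{\Yp,j}$. Under $\PP_D$,
the vectors of random measures $(\nu_{n,\Pi(a)})_a$ are tight, because their
mean measures are. For bounded continuous functions $u_{a,b}$,
$$\E_D\prod_{a\le r,\,b\le k}\int u_{a,b}\,d\nu_{n,\Pi(a)}
=\E_D\prod_{a\le r,\,b\le k}u_{a,b}(\xi_n^{a,b}).$$
Such mixed moments determine the law of a vector of random probability
measures. By (\ref{eq:array}), along the subsequence,
$$(\nu_{n,\Pi(a)})_{a\le r}\to(N(M_a,V))_{a\le r},
\qquad\mbox{in distribution under }\PP_D.$$
The median is weakly continuous at every normal law, including point masses.
Therefore,
$$\max_jd\big(\nu_{n,j},N(\bar m_{n,j},V)\big)\to0\ \mbox{in probability},
\qquad(\bar m_{n,j})_j\to M\ \mbox{up to order}.$$
These two statements involve only $\Yp$, which has the same law under $\PP_D$
and $\PP$. So they hold under $\PP$.

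Now let $V_n$ minimise $\E\max_jd(\nu_{n,j},N(\bar m_{n,j},v))$ over
$v\in[0,\sigma^2]$. The original subsequence was arbitrary, so the minimum
tends to zero. Along the subsequence above, necessarily $V_n\to V$. This
proves $(b)$. As $\clL(\bar\imath_n|\Yp)=\frac1r\sum_j\nu_{n,j}$, it also
proves $(a)$ with conditioning on $\Yp$.

Finally, take $g=\lfloor n^{1/4}\rfloor$. By Lemma~\ref{l:add},
$(\imath_n-\imath_{g+1}^{n-g})/\sqrt n\to0$ in probability. Then
(\ref{eq:merge}) and Lemma~\ref{l:window}$(b)$ allow us to replace $\Yp$ by
$Y_1^n$.\qed

\section{Finite-State Proofs}\label{a:fs}

Theorem~\ref{t:phases} and Lemmas~\ref{l:window} and~\ref{l:atom} are applied
here to the pair $(\Sb,\Yp)$. We use the following standard form of Gordin's
method \cite{Gordin}, \cite[Chapter~5]{HH}. Let $\{\clG_k\}$ be a stationary
filtration on an ergodic system, and suppose $F\in L^2$ satisfies,
\begin{equation}\label{eq:gordin}
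\sum_{k\ge0}\Big(\|\E[F\circ T^k|\clG_0]\|_2
+\|F-\E[F|\clG_k]\|_2\Big)<\infty.
\end{equation}
Then $F=\Delta+h-h\circ T$ with $\Delta,h\in L^2$, where the
$\Delta\circ T^k$ are martingale differences for $\{\clG_k\}$. Their sums
satisfy the CLT and the LIL \cite{Stout} with variance $\E\Delta^2$, and
$h\circ T^n=o(\sqrt n)$ a.s.

For a word $w\in\clY^n$, let $A_w(s,t)=\PP(Y_1^n=w,S_n=t|S_0=s)$, so that
$A_{ww'}=A_wA_{w'}$. For a set of states $C$, let $C\cdot w$ be the set of $t$
such that $A_w(s,t)>0$ for some $s\in C$. The word $u$ below plays the role of
the minimal transition blocks of \cite{AQ}. The case $\rho=1$ corresponds to
Kaijser's condition \cite{Kaijser}.

\begin{lemma}\label{l:word}
There are a nonempty word $u$, an integer $\rho\ge1$, disjoint nonempty sets
of states $I_1,\ldots,I_\rho$, and disjoint nonempty sets of states
$O_1,\ldots,O_\rho$, such that $A_u$ has support $\bigcup_jI_j\times O_j$.
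Moreover, whenever $A_{uwu}\ne0$, the map $C\mapsto C\cdot wu$ permutes the
sets $O_j$.
\end{lemma}

\begin{proof}
Let $B_w$ be the support of $A_w$, and use Boolean matrix products. A Boolean
matrix with a nonzero diagonal entry has a nonzero idempotent power. The
\emph{classes} of an idempotent $F$ are the equivalence classes of the
relation $F(s,t)=F(t,s)=1$ on $\{s:F(s,s)=1\}$. Choose a nonempty word $u$ for
which $E=B_u$ is a nonzero idempotent with the least possible number $\rho$
of classes. Let $R$ contain one state from each class.

If $E(s,t)=1$, then there are arbitrarily long $E$-paths from $s$ to $t$, and
a long path repeats a state. Hence $E=E_{\cdot R}E_{R\cdot}$, where subscripts
denote submatrices. In the semigroup $\clM=\{EB_wE\}$, whose identity is $E$,
it follows that,
\begin{equation}\label{eq:bool}
G=E_{\cdot R}G_{RR}E_{R\cdot},\qquad GG'=G_{\cdot R}G'_{R\cdot}.
\end{equation}

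Let $F\in\clM$ be a nonzero idempotent. As $F=F_{\cdot R}F_{R\cdot}$, every
class of $F$ meets $R$. By minimality, the states of $R$ lie in $\rho$
different classes of $F$. Suppose $F(i,j)=1$ for distinct $i,j\in R$. By
irreducibility there is a $w$ with $B_w(j,i)=1$. Then $FB_wF\in\clM$ equals 1
on $\{i,j\}^2$, so its idempotent power has $i$ and $j$ in the same class,
which is impossible. Thus $F_{RR}$ is the identity matrix.

Let $G\in\clM$ be nonzero, so that $G(i,j)=1$ for some $i,j\in R$. By
irreducibility, $G'(j,i)=1$ for some $G'\in\clM$. Then a power of $GG'$ is a
nonzero idempotent. By (\ref{eq:bool}), $G_{RR}$ has a Boolean right inverse,
so it is a permutation matrix.

For $j\in R$, put $I_j=\{s:E(s,j)=1\}$ and $O_j=\{t:E(j,t)=1\}$. If
$s\in I_i\cap I_j$, choose $w$ with $B_w(i,s)=1$. Row $i$ of $EB_wE$ then
equals 1 at both $i$ and $j$, so $i=j$. The $O_j$ are disjoint by the
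symmetric argument. Finally, $O_j\cdot wu$ is the support of row $j$ of
$EB_wE$, and the last assertion follows from (\ref{eq:bool}).
\end{proof}

Almost surely, $\Yp$ contains infinitely many copies of $u$ in both
directions. A \emph{thread} is a sequence of sets $\{C_k\;;\;k\in\mathbb Z\}$
with $C_k=C_{k-1}\cdot Y_k$, such that $C_k$ is one of the $O_j$ whenever a
copy of $u$ ends at time $k$. By Lemma~\ref{l:word} there are exactly $\rho$
threads, and at the end of each copy they take the values
$O_1,\ldots,O_\rho$ in some order. In particular, distinct threads differ at
all times. Their restrictions to times $\le k$ are determined by $Y_{\le k}$.

At the end $t$ of a copy, exactly one thread contains $S_t$, and it contains
$S_k$ at all later times. This thread therefore does not depend on $t$; we
denote it by $C^*$. The \emph{label} of a window $(a,b]$ containing a copy of
$u$ is the $j$ such that $S_t\in O_j$ at the end $t$ of its first copy. Let
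$J^*$ be the label of $(0,\infty)$. Given $\Yp$, any one label determines
$C^*$, and conversely.

\begin{lemma}\label{l:forget}
There is a $\tau<1$ with the following property. Let
$\clA\subset\sigma(S_{\le a})$ and $\clB\subset\sigma(S_{\ge b})$, and let
$\clC$ be generated by $Y_{a+1}^b$ and the label of $(a,b]$. On the event that
$Y_{a+1}^b$ contains $N\ge1$ disjoint copies of $u$, the laws
$\clL(S_{\ge b}|\clA,\clC,\clB)$ and $\clL(S_{\ge b}|\clC,\clB)$ agree up to a
factor $\exp(O(\tau^N))$. So do $\clL(S_{\le a}|\clA,\clC,\clB)$ and
$\clL(S_{\le a}|\clA,\clC)$. The implied constants depend only on the model.
\end{lemma}

\begin{proof}
Fix the word $Y_{a+1}^b$ and the label. The paths compatible with them have
weight matrix $A=A_{w_0}A^{j_1}A_{w_1}\cdots A^{j_N}A_{w_N}$, where $A^j$ is
the positive block of $A_u$ on $I_j\times O_j$. By Birkhoff's theorem
\cite{Birkhoff}, each block has finite diameter in Hilbert's projective
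metric and contracts it by a factor $\tau<1$, while nonnegative matrices do
not expand it. So the nonzero rows of $A$ have a common support and mutual
distances $O(\tau^N)$. That is, $A(s,t)=x(s)x'(t)\exp(O(\tau^N))$ for some
nonnegative vectors $x,x'$. By the Markov property, the conditional law of
$(S_{\le a},S_{\ge b})$ has density $\exp(O(\tau^N))$ with respect to a
product measure. Bayes' formula gives both claims.
\end{proof}

Below, $\kappa<1$ is a constant that may change from line to line. From any
state, the chain produces $u$ within a fixed number of steps with probability
bounded away from zero. So, for some $c>0$, a window of length $g$ contains at
least $cg$ disjoint copies of $u$, except with probability $O(\kappa^g)$.
Call such a window \emph{good}. In the $L^2$ estimates below, windows that are
not good contribute $O(\kappa^g)$ by H\"older's inequality, since the variables
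involved have bounded fourth moments.

Labels in the remote past determine $J^*$, so $\sigma(\Yp,J^*)\subset\clT$.
For every cylinder set $A$, Lemma~\ref{l:forget} gives
$\PP(A|\Yp,S_{\le-g})\to\PP(A|\Yp,J^*)$. Hence $\clT=\sigma(\Yp,J^*)$. The
phases thus correspond to the $r\le\rho$ threads that have positive
probability of being $C^*$ given $\Yp$. We call these threads \emph{live}.

Suppose $a\le b$, and that $(a-g,a]$ and $(b,b+g]$ are both good. Applying
Lemma~\ref{l:forget} to each of them in turn gives,
\begin{equation}\label{eq:two}
\clL(S_a^b|\clT)=\exp(O(\kappa^g))\;
\clL\big(S_a^b\,\big|\,Y_{a-g+1}^{b+g},\mbox{ label of }(a-g,a]\big).
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{t:fs}.}

\smallskip
\emph{Step 1: An additive approximation.}
Let $f=-\log P(Z_0|Z_{\le-1})+\log P(Y_0|Y_{\le-1})$. It has mean $H$ and
exponential tails. We claim that,
\begin{equation}\label{eq:local}
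\|f-\E[f|S_{-g}^g]\|_2=O(\kappa^g).
\end{equation}
The label of $(-g,0]$ is measurable with respect to
$\bigcap_l\sigma(Y_{\le0},S_{\le-l})$. So, when this window is good,
Lemmas~\ref{l:window}$(a)$ and~\ref{l:forget} give,
$$P(Y_1|Y_{\le0})=P(Y_1|Y_{\le0},\mbox{label})
=\exp(O(\kappa^g))\,P(Y_1|Y_{-g+1}^0,\mbox{label}).$$
The last probability is a function of $S_{-g}^1$. This handles the second
term of $f$. The same argument, with $\Zp$ in the role of $\Yp$, handles the
first.

Now $\imath_n-\sum_{k=1}^nf\circ T^k=\log L_{\infty,n}-\log L^Y_{\infty,n}$
has a bounded fourth moment, by Lemma~\ref{l:add}. By the Borel-Cantelli
lemma, both this difference and its conditional mean given $\clT$ are
$o(\sqrt n)$ a.s. Write $\E[f|\clT]=\phi(\Yp,J)$ and
$\tilde f=f-\phi(\Yp,J)$. Then, a.s.,
\begin{equation}\label{eq:sums}
\imath_n-m_{n,J}=\sum_{k=1}^n\tilde f\circ T^k+o(\sqrt n),\qquad
m_{n,J}=\sum_{k=1}^n\phi(\Yp,J)\circ T^k+o(\sqrt n).
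\end{equation}

\smallskip
\emph{Step 2: Fluctuations within a phase.}
Let $\clG_k=\sigma(\Yp,S_{\le k})$, which contains $\clT$. We check
(\ref{eq:gordin}) for $\tilde f$. The second term is $O(\kappa^k)$ by
(\ref{eq:local}). The first is the norm of
$\E[f\circ T^k|\Yp,S_{\le0}]-\E[f\circ T^k|\Yp,J^*]$. By (\ref{eq:local}) we
may replace $f\circ T^k$ by its conditional mean given
$S_{\ge\lfloor k/2\rfloor}$. Lemma~\ref{l:forget} for the window
$(0,\lfloor k/2\rfloor]$, with $\clA=\sigma(S_{\le0})$ and then
$\clA=\sigma(Y_{\le0})$, bounds this term by $O(\kappa^k)$ as well.

Thus $\imath_n-m_{n,J}=\sum_{k=1}^n\Delta\circ T^k+o(\sqrt n)$ a.s. Put
$V=\E\Delta^2$. The martingale LIL and (\ref{eq:approx}) give $(d)$.

Since $\clT\subset\clG_0$, the $\Delta\circ T^k$ remain martingale
differences, with the same conditional laws, under almost every $P_{y,j}$. By
the ergodic theorem, $P_{y,j}$-a.s.\ their conditional variances average to
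$V$ and the conditional Lindeberg condition holds. The martingale CLT
\cite[Corollary~3.1]{HH} gives, for almost every $y$ and each $j$,
\begin{equation}\label{eq:phaseclt}
(\imath_n-m_{n,j})/\sqrt n\to N(0,V),\qquad\mbox{in distribution under }P_{y,j}.
\end{equation}

\smallskip
\emph{Step 3: Conditioning on $Y_1^n$.}
The label $J^*$ is measurable with respect to
$\bigcap_l\sigma(Y_{\ge1},S_{\ge l})$. By martingale convergence and the time
reversal of Lemma~\ref{l:window}$(a)$,
$$\PP(J^*=j|Y_1^n)\to\PP(J^*=j|Y_{\ge1})=\PP(J^*=j|\Yp),\qquad\mbox{a.s.}$$
Let $g=\lfloor n^{1/4}\rfloor$. The windows $(0,g]$ and $(n-g,n]$ are
eventually good, a.s. Applying (\ref{eq:two}) to each live thread gives,
$$\|\clL(S_g^{n-g}|Y_1^n)-\clL(S_g^{n-g}|\Yp)\|\to0,\qquad\mbox{a.s.}$$
By Lemma~\ref{l:add} and the bound $\PP(\imath_g>g\log|\clX|+t)\le2^{-t}$, the
$L^8$ norm of $(\imath_n-\imath_g^{n-g})/\sqrt n$ is $O(n^{-1/4})$. The almost
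sure form of (\ref{eq:merge}), with (\ref{eq:approx}) and
(\ref{eq:phaseclt}), now shows that (\ref{eq:mix}) holds a.s. The quantile
argument in the proof of Theorem~\ref{t:main}$(c)$ completes $(a)$.

\smallskip
\emph{Step 4: The centres.}
Given $\Sb$, choose an ordered $r$-tuple $(C^1,\ldots,C^r)$ of distinct threads
uniformly at random, and let $K_k=(S_k,C_k^1,\ldots,C_k^r)$. The conditional
law of $K_{\le0}$ given $\Sb$ depends only on $S_{\le0}$, and $K_1$ is a
function of $(K_0,S_1)$. So $\{K_k\}$ is a stationary Markov chain on a finite
set. Its invariant events are unions of irreducible classes.

One invariant event is that all $r$ threads are live. Conditionally on it,
$C^a$ is the thread of phase $\Pi(a)$, where $(\Yp,\Pi)$ is as in
Lemma~\ref{l:atom}, and the shift acts as $\hat T$. Let
$D^*=\bigcup_i\hat T^iD$. This event is preserved by $\Gamma$, and $\hat T$ is
ergodic on it. Condition the chain on an irreducible class in which all
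threads are live and $(\Yp,\Pi)\in D^*$, and call the resulting law $\PP'$.
An invariant law which is absolutely continuous with respect to an ergodic
one is equal to it. So under $\PP'$, the pair $(\Yp,\Pi)$ has law
$\PP(\cdot|D^*)$, and each $(\Yp,\Pi(a))$ has the law of $(\Yp,J)$.

Let $F=(\phi(\Yp,\Pi(a))-H)_{a\le r}$, which has mean zero under $\PP'$. By
(\ref{eq:sums}),
$$M_n:=(m_{n,\Pi(a)}-nH)_{a\le r}=\sum_{k=1}^nF\circ\hat T^k+o(\sqrt n),
\qquad\PP'\mbox{-a.s.}$$
By (\ref{eq:two}) and (\ref{eq:local}), $\phi(\Yp,J)$ is within $O(\kappa^g)$
in $L^2$ of a function of $(Y_k,C_k^*)_{|k|\le g}$. Hence $F$ is within
$O(\kappa^g)$ of a function of $K_{-g}^g$. The chain may be periodic, so we
subtract from $F$ its conditional mean given the cyclic class of $K_0$. This
conditional mean sums to zero over a period. What remains satisfies
(\ref{eq:gordin}) for the filtration of the chain, by exponential convergence
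within cyclic classes.

Thus $M_n$ is a martingale with stationary ergodic increments, up to
$o(\sqrt n)$ a.s. The covariance of the increments is,
$$\Sigma=\lim_{n\to\infty}\frac1n
\mathrm{Cov}\Big(\sum_{k=1}^nF\circ\hat T^k\Big).$$
It is transitive, because $\Gamma$ preserves $\PP(\cdot|D^*)$. The CLT gives
$(b)$ under $\PP'$. It also holds under $\PP$, as the order statistics of
$M_n$ depend only on $\Yp$. Averaging (\ref{eq:phaseclt}) over $(\Yp,J)$ then
gives $\bar\imath_n\to N(0,V+\Sigma_{11})$, so (A) holds.

\smallskip
\emph{Step 5: The LIL for the rate.}
Let $x_n=M_n/\sqrt{2n\ln\ln n}$ and
$\mathcal E=\{\Sigma^{1/2}v:\|v\|_2\le1\}$. By the martingale LIL, a.s.,
$\limsup_n\langle t,x_n\rangle=(t^\top\Sigma t)^{1/2}$ for all rational
vectors $t$. So the set of limit points of $\{x_n\}$ is compact and has convex
hull $\mathcal E$. It therefore contains all extreme points of $\mathcal E$.
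It also contains 0, because $x_n\to0$ in probability.

Let $k=\lceil r\epsilon\rceil$. The function $x\mapsto x_{[k]}$ is continuous
and positively homogeneous, so its maximum over $\mathcal E$ is attained at 0
or at an extreme point. Hence
$\limsup_n(x_n)_{[k]}=\max_{x\in\mathcal E}x_{[k]}$ a.s., which is again a
statement about $\Yp$ alone. Since $(k-1)/r<\epsilon<k/r$, the quantile
$q_n(\epsilon)$ is within $O(\sqrt n)$ of the $k$th largest centre. Together
with $(a)$, this proves $(c)$.\qed

\end{document}
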